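# On the Arithmetic of Codebooks and the Complexity of Quantized ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized neural network draws its weights from a small codebook. Existing complexity bounds are stated in terms of how many values the codebook holds. In this paper, we study how much it matters which values they are. First, we characterize the codebooks that give universal approximability, with and without a bound on the depth. Then, for every universal codebook, we determine the depth that polynomial-size ReLU networks need to approximate a Sobolev ball with error $\epsilon$, up to a factor $1+o(1)$ and an additive constant. The depth is governed by rational approximations to the codebook. A rational codebook with least common denominator $q$ needs $\log_q(1/\epsilon)+\mathcal O(1)$ layers. Bounded depth suffices exactly when the codebook satisfies a Diophantine condition, and it is then attained with the optimal order of the number of weights. The one-bit codebook $\{-1,\sqrt2\}$ is an example. Finally, a symmetric codebook can reproduce every weight to $t$ bits with $o(t)$ connections if and only if two of its values have a transcendental ratio.

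## 1 Introduction

Quantization saves memory by replacing each weight with an index into a table of $\lambda$ values. In linear quantization the values are evenly spaced, and in nonlinear quantization the designer may choose them. Ding et al. (2019) proved universal approximability and complexity bounds for both schemes. Their depth bound is $\mathcal O(\log(1/\epsilon))$ in both cases, and their nonlinear codebooks consist of signed powers of two. This leaves the freedom of nonlinear quantization largely unused, and suggests two questions:

- Can two universal codebooks of the same bit-width require networks of very different complexity?
- If so, which property of the values accounts for the difference?

We show that the deciding property is arithmetic. Our approach rests on the observation that integer weights can do almost all the work of approximation in bounded depth. The one thing they cannot supply is a small positive constant to serve as the unit of the output. If the codebook is close to fractions with denominator $q$, there are two ways to make this constant. One divides by $q$ in every layer. The other extracts the tiny difference between the codebook and the fractions, and amplifies it. We prove that the better of the two is asymptotically optimal. A difficulty throughout is that a general codebook does not allow exact subtraction.

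For codebooks with values of both signs, our contributions are the following.

- Universal approximability holds exactly when some value is **not an integer**. It holds at bounded depth exactly when some value is **irrational**, and the least sufficient depth is then three.
- We give an asymptotically exact formula for the depth of polynomial-size networks. This depth is bounded exactly when the codebook is **Diophantine**.
- For symmetric codebooks, a $t$-bit weight has sublinear cost exactly when some ratio of values is **transcendental**. For $\{\pm1,\pm\pi\}$ the cost is $\Theta(t/\log t)$.

Section 2 covers earlier work and Section 3 fixes the model. Sections 4, 5 and 6 present the three contributions in order, and Section 7 compares them with known bounds. The longer proofs are in Appendix A.

## 2 Related Works

**Quantized Neural Networks:** After Ding et al. (2019), approximation rates were obtained for the codebook $\{\pm\frac12,\pm1,2\}$ by Beknazaryan (2021) and for $\{\pm\frac12\}$ by Güntürk and Li (2021). Ou et al. (2024) proved memory-optimal bounds for univariate Lipschitz functions with dyadic weights. They also gave a tradeoff between depth and precision, and a lower bound based on the limited precision of the output. Our Proposition 1 extends that kind of lower bound to arbitrary real codebooks. In these works the codebook is rational, and the depth grows with the accuracy when the codebook is fixed. Petersen and Voigtlaender (2018) reach bounded depth in $L^p$, with a number of weight values that grows polynomially in $1/\epsilon$. Irrationality has been exploited with special activations and unrestricted weights (Shen et al., 2021). We know of no earlier classification of ReLU codebooks by their arithmetic.

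**Complexity of Approximate Computation:** Our constructions use several known ideas:

- difference coding of smooth functions (Kolmogorov and Tikhomirov, 1959);
- sharing of repeated table entries (Lupanov, 1956; Yarotsky, 2017);
- bit extraction (Bartlett et al., 1998);
- shifted grids (Yarotsky, 2018).

Size bounds of the form "entropy divided by its logarithm" are classical for circuits over continuous bases (see Gashkov, 1988). Our contribution is to attain them with any universal codebook at asymptotically least depth. Strassen (1973) and Gashkov (1992) studied the cost of approximating real numbers by arithmetic circuits. The order $t/\log t$ arises there when two computed values may be multiplied, which is not an operation of a ReLU network.

## 3 Models and Assumptions

A ReLU network of depth $L$ is a composition of $L$ affine maps, with $\sigma(x)=\max(0,x)$ applied between them. There are no skip connections. Its *weights* are its nonzero matrix entries and biases, and its *size* is their number. A *codebook* $A$ is a finite set of nonzero reals, and an *$A$-network* has all its weights in $A$. In particular, there is no free scaling factor.

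We call $A$ *admissible* if it contains a positive value, a negative value and a non-integer value. We fix $a,b>0$ with $a,-b\in A$. Writing $\|\cdot\|$ for the distance to the nearest integer, let
$$\eta(q)=\max_{c\in A}\|qc\|.$$
We call $A$ *Diophantine* if, for some $\tau$, we have $\eta(q)\ge q^{-\tau}$ for all integers $q\geq2$. This holds as soon as one value is irrational and not a Liouville number.

The target class $\mathcal F_{d,n}$ consists of the functions on $[0,1]^d$ whose weak derivatives of orders $0,\dots,n$ are bounded by 1, where $d,n\ge1$. Errors are measured in the uniform norm. A structure is *function-independent* if the positions of its weights are the same for all targets, and *function-dependent* otherwise.

Logarithms have base 2. We write
$$t=\log(1/\epsilon),\qquad H=\epsilon^{-d/n},$$
and let $B$ be the power of two in $[H^{1/8},2H^{1/8})$. We consider size budgets $\epsilon^{-\gamma}$ with a fixed $\gamma\geq d/n$. Constants may depend on $A,d,n,\gamma$, and $\epsilon$ is assumed small in terms of all constants. A quantity is *polynomial* if its absolute value is at most $\epsilon^{-C}$ for a constant $C$.

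## 4 Universal Approximability

**Theorem 1.** *Let $A$ be a codebook. (i) The $A$-networks are dense in $C([0,1]^d)$ if and only if $A$ is admissible. (ii) Those of some bounded depth are dense if and only if $A$ is admissible and $A\not\subset\mathbb Q$. In that case depth three suffices and depth two does not.*

The proof is in Appendix A.1. The delicate case is a codebook such as $\{\pm\sqrt2\}$. At a given depth all its slopes lie in a lattice, so the irrationality can enter only through the biases.

## 5 Depth of Polynomial-size Networks

Theorem 1 places no limit on size. We now show that under the budget $\epsilon^{-\gamma}$ the required depth is given by
$$D=\sup_{q\ge2}\ \min\left\{\frac{t}{\log q},\ \frac{2\log(1/\eta(q))}{\gamma t}\right\},\tag{1}$$
where $q$ ranges over integers and $\log(1/0)=\infty$. The first term is the number of divisions by $q$ needed to reach $\epsilon$. The second is the number of layers needed to amplify $\eta(q)$, when one layer gains a factor $\epsilon^{-\gamma/2}$. Note that $D\le t$.

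### 5.1 Approximation of constants

**Proposition 1.** *Suppose every constant in $[0,1]$ can be approximated with error $\epsilon$ by an $A$-network of depth at most $L$ and size at most $W=\mathcal O(\epsilon^{-\gamma})$. Then $L\ge D-\mathcal O(1)$.*

*Proof.* We may assume $L\le t$. Fix $q\geq2$ and let $\Phi$ approximate the constant $q^{-L}/2$. Round each weight to the nearest multiple of $1/q$ to get a network $\Phi'$. By induction on the layers, $\Phi'(0)\in q^{-L}\mathbb Z$.

Absorb the biases by appending a coordinate 1 to every layer. All matrices of both networks then have Frobenius norm at most $\Lambda=(2+\max_{c\in A}|c|)\sqrt W$. Corresponding matrices differ by at most $\eta(q)\sqrt W$. Replacing one layer at a time gives $|\Phi(0)-\Phi'(0)|\le L\eta(q)\Lambda^L$. Hence
$$q^{-L}/2\le\epsilon+\eta(q)(2\Lambda)^L.$$
If the last term is at most $\epsilon$, then $L\ge t/\log q-2$. Otherwise
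$$L\big(\gamma t/2+\mathcal O(1)\big)\ge\log(1/\eta(q))-t.$$
Since $L\le t$, this gives $L\ge 2\log(1/\eta(q))/(\gamma t)-\mathcal O(1)$. The constants do not depend on $q$. ∎

### 5.2 Approximation of integer arithmetic

**Proposition 2.** *Let $r$ be an even constant and $0\le j<B^{r/2}$ an integer. A bias-free sub-network of depth $r$ with $\mathcal O(B)$ weights, all equal to $a$, maps each $h\ge0$ to $a^rjh$.*

*Proof.* Apply Horner's rule to the base-$B$ digits of $j$, starting from the pair $(h,0)$. For a digit $e$, one layer makes $B$ copies of both entries of the current pair $(h,v)$. A second layer sums copies to give $a^2(h,Bv+eh)$. ∎

If $ma\approx kb$, then $k$ connections of weight $-b$ almost cancel $m$ connections of weight $a$. We record the mismatch as
$$\kappa=\frac{kb}{ma}.$$
A *$\kappa$-network* is a bias-free ReLU network with nonnegative inputs and two kinds of connections. A *plain* connection has weight $c/a$ with $c\in A$. A *special* connection has weight $j$ or $-\kappa j$, where $j$ is a polynomial positive integer.

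**Proposition 3.** *Let $m,k$ be polynomial positive integers. Let $\mathcal N$ be a $\kappa$-network of constant depth $\ell$, with $E$ plain connections and a total of $V$ units and special connections. Then a bias-free $A$-network of constant depth and size $E+\mathcal O(BV)$ computes $G\mathcal N$ exactly, where*
$$G=(ma^{r+1})^\ell .$$
*The constant $r$ is determined by the exponents in the polynomial bounds. The structure does not depend on the values of the plain weights.*

*Proof.* Choose one $r$ that serves for all the following uses of Proposition 2, and put $g=ma^{r+1}$. Attach a multiplier by $m$ to each unit, shared by its outgoing plain connections. Then replace each connection from a unit of value $h$ as follows.

- For a plain weight $c/a$, use one weight $c$ after the shared multiplier. This contributes $g(c/a)h$.
- For a special weight $j$, use a multiplier by $mj$ followed by the weight $a$. This contributes $gjh$.
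- For a special weight $-\kappa j$, use a multiplier by $kj$ followed by the weight $-b$. This contributes $-g\kappa jh$.

Every layer is thus scaled by $g>0$, and this scaling commutes with $\sigma$. ∎

### 5.3 Generation of a small constant

The next sub-network is the only part of our construction whose depth can be unbounded. Its output must be small enough to offset the gain $G$, so it has to be designed together with $m$ and $k$.

**Proposition 4.** *Let $A$ be admissible and let $K,J$ be constant positive integers. There are polynomial positive integers $m,k$ with $|\kappa-1|\le\epsilon^K$ and the following property. For every constant $c_0>0$, some $A$-network without inputs has (i) output $z\in[z_*/2,z_*]$, where $z_*=c_0\epsilon m^{-J}$; (ii) size $\mathcal O(\epsilon^{-\gamma}/t)$; (iii) depth at most $(1+\mathcal O(\frac{\log t}{t}))D+\mathcal O(1)$, and at most $D+\mathcal O(1)$ if $A\subset\mathbb Q$.*

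The proof is in Appendix A.2.

### 5.4 Approximation of general functions

The dependence on the target is confined to a network that multiplies an auxiliary input $z$ by a scaled value of $f$. It is constructed in Appendix A.3.

**Proposition 5.** *There are constants $C_1,\ell,K$ with the following property. For $f\in\mathcal F_{d,n}$, real $M\in[C_1/\epsilon,2C_1/\epsilon]$ and $|\kappa-1|\le\epsilon^K$, some $\kappa$-network $\mathcal N$ of depth $\ell$ satisfies*
$$|\mathcal N(\mathbf x,1,z)-zMf(\mathbf x)|\le C_1z\qquad(\mathbf x\in[0,1]^d,\ z\in[0,1]).$$
*It has $\mathcal O(H^{2/3})$ units and special connections, and $\mathcal O(H/t)$ plain connections. If $\mathcal O(H)$ plain connections are allowed, only their values need depend on $f$.*

**Theorem 2.** *Let $A$ be admissible and $\gamma\ge d/n$.*

*(i) Every $f\in\mathcal F_{d,n}$ is approximated with error $\epsilon$ by an $A$-network of depth at most $(1+\mathcal O(\frac{\log t}t))D+\mathcal O(1)$. Its size is $\mathcal O(\epsilon^{-\gamma}/t)$ with a function-dependent structure and $\mathcal O(\epsilon^{-\gamma})$ with a function-independent structure.*

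*(ii) At size $\mathcal O(\epsilon^{-\gamma})$, depth $D-\mathcal O(1)$ is necessary.*

*(iii) For $\gamma=d/n$, both sizes in (i) have optimal order, even among $A$-networks of unrestricted depth.*

*Proof.* Take $C_1,\ell,K$ from Proposition 5, then $m,k$ from Proposition 4 with $J=\ell$, then $r,G$ from Proposition 3. With $c_0=a^{-(r+1)\ell}/C_1$, Proposition 4 produces a constant $z$ such that
$$M:=\frac1{Gz}\in[C_1/\epsilon,\ 2C_1/\epsilon].$$
None of these choices depends on $f$.

We carry $(\mathbf x,1)$ alongside the sub-network for $z$. The first layer forms $\lceil1/a\rceil$ copies of each entry of $a(\mathbf x,1)$. Copies of the same entry in successive layers are fully connected with weight $a$. This uses $\mathcal O(t)$ weights and delivers $\Gamma(\mathbf x,1)$ for some $\Gamma\ge a\geq z$.

Feed these values and $z$ to the $A$-network for $G\mathcal N$. By homogeneity its output is $G\Gamma\,\mathcal N(\mathbf x,1,z/\Gamma)$. This differs from $GzMf(\mathbf x)=f(\mathbf x)$ by at most $C_1Gz\le\epsilon$. Since $BH^{2/3}=o(H/t)$, statement (i) follows. Statement (ii) is Proposition 1.

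For (iii), the class $\mathcal F_{d,n}$ contains $2^{\Omega(H)}$ functions at mutual distance greater than $2\epsilon$ (Kolmogorov and Tikhomirov, 1959). A fixed structure of size $s$ represents at most $|A|^s$ functions. All structures of size at most $s$ together represent $2^{\mathcal O(s\log s)}$ functions, because each function is specified by a labeled graph with $\mathcal O(s)$ vertices and edges. ∎

### 5.5 Classification of codebooks

Let $L^*(\epsilon)$ be the least $L$ such that $A$-networks of depth at most $L$ and size at most $\epsilon^{-\gamma}$ approximate all of $\mathcal F_{d,n}$ with error $\epsilon$.

**Theorem 3.** *Let $A$ be admissible and $\gamma\geq d/n$.*

*(i) If $A\subset\mathbb Q$ has least common denominator $q_0$, then $L^*(\epsilon)=t/\log q_0+\mathcal O(1)$.*

*(ii) If $A$ is Diophantine, then $L^*(\epsilon)=\mathcal O(1)$.*

*(iii) In every other case, $L^*(\epsilon)$ is unbounded, is $o(t)$, and is bounded along some sequence $\epsilon\to0$.*

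*Proof.* By Theorem 2, with the sharper depth in Proposition 4 for rational $A$, it suffices to evaluate $D$.

(i) Here $\eta(q)=0$ if $q_0$ divides $q$, and $\eta(q)\ge1/q_0$ otherwise. Thus $D=t/\log q_0$ for large $t$.

(ii) The product of the two terms in (1) is at most $2\tau/\gamma$, so $D\le\sqrt{2\tau/\gamma}$.

(iii) Now $\eta(q)>0$ for all $q$, and there are $q_i\geq2$ with $\tau_i=\log(1/\eta(q_i))/\log q_i\to\infty$. At $t=\sqrt{\tau_i}\log q_i$ we have $D\ge\min(1,2/\gamma)\sqrt{\tau_i}$, so $D$ is unbounded.

For any fixed $Q$, the terms of (1) with $q\le Q$ tend to zero, and the others are at most $t/\log Q$. Hence $D=o(t)$.

Finally, fix $\Lambda>\sqrt{6/\gamma}$ and suppose $D>\Lambda$ for all large $t$. For each such $t$, the vector of values of $A$ lies within $2^{-\gamma\Lambda t/2}$ of a rational vector with common denominator below $2^{t/\Lambda}$. The rational vectors for $t$ and $2t$ differ by less than $2^{-3t/\Lambda}$ when $t$ is large, so they coincide. Doubling $t$ repeatedly gives $A\subset\mathbb Q$, a contradiction. ∎

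## 6 Size of a Single Weight

The basic component of Ding et al. (2019) is a sub-network that imitates one real connection. Let $s_A(t)$ be the least $s$ such that, for every $w\in[-1,1]$, an $A$-network of size at most $s$ computes a map $x\mapsto w'x$ on $\mathbb R$ with $|w-w'|\le2^{-t}$. We set $s_A(t)=\infty$ if no such $s$ exists.

A number $\alpha$ has *finite transcendence type* if, for some $\tau$ and all large $N$,
$$|P(\alpha)|\ge2^{-N^\tau}$$
for every nonzero integer polynomial $P$ of degree below $N$ with coefficients below $2^N$ in absolute value. This holds for $\pi$ and $e$ (see Waldschmidt, 1978) and for almost every real number (Nesterenko, 1974).

**Theorem 4.** *Let $A=-A$. (i) If all ratios of values in $A$ are algebraic, then $s_A(t)=\Omega(t)$. (ii) If some ratio is transcendental, then $s_A(t)=o(t)$. (iii) If some ratio has finite transcendence type, then $s_A(t)=\Theta(t/\log t)$.*

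The proof is in Appendix A.4. The pigeonhole principle gives a polynomial that is very small at the ratio, and transcendence keeps its value from being zero. We use that value as the radix of a number system.

## 7 Discussion

**Comparison with the Upper Bounds:** For nonlinear quantization with a function-independent structure, Ding et al. (2019) obtain size $\mathcal O(\lambda t^{1+1/(\lambda-1)}H)$, at depth $\mathcal O(t)$ for fixed $\lambda$. The single codebook $\{-1,\sqrt2\}$ gives size $\mathcal O(H)$ at depth $\mathcal O(1)$, for every accuracy. With a function-dependent structure the size falls to $\mathcal O(H/t)$ for all $d$ and $n$. For one connection, their bound $\mathcal O(\lambda t^{1+1/(\lambda-1)})$ becomes $\Theta(t/\log t)$ with $\{\pm1,\pm\pi\}$.

**Linear and Nonlinear Quantization:** Their linear codebook $\{-1,\frac1\lambda,\dots,\frac{\lambda-1}\lambda\}$ needs depth $t/\log\lambda+\mathcal O(1)$ by Theorem 3. On Sobolev balls, a free choice of values therefore leaves the optimal order of the size unchanged but removes the growth of the depth.

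**Storing the Codebook:** The gain in depth does not require infinite precision. For networks of bounded depth and polynomial size, the perturbation estimate in Proposition 1 applies at every input, up to a constant. Rounding the table entries to $\mathcal O(t)$ bits thus changes the output by at most $\epsilon$. Each weight is still an index of $\log\lambda$ bits.

**Future Work:** Our constants depend on $A$, so the results do not cover a bit-width that grows with the accuracy. We have also not determined the exact bounded depth in Theorem 3(ii), or whether Theorem 4 holds without symmetry.

## Appendix A: Proofs

### A.1 The proof of Theorem 1

**Necessity.** If all values have the same sign, the output on $[0,1]^d$ never has the opposite sign. If $A\subset q^{-1}\mathbb Z$, then $\Phi(0)\in q^{-L}\mathbb Z$ for every network $\Phi$ of depth at most $L$. This excludes integer codebooks altogether, and rational codebooks at bounded depth. A first-layer unit computes one of finitely many functions, so the networks of depth at most two lie in a finite-dimensional space.

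**Sufficiency in (i).** Lipschitz functions are dense, and each is a positive integer multiple of a member of $\mathcal F_{d,1}$. The networks of Theorem 2 have no output bias, so parallel copies can be summed in one output unit.

**Sufficiency in (ii).** Let $S$ be the set of finite sums of values in $A$, including 0. Fill the first layer with copies of $ax_1,\dots,ax_d$ and $a$. A second-layer unit can then compute
$$\sigma\big(a(\mathbf s\cdot\mathbf x+s_0)+c\big),\qquad \mathbf s\in S^d,\quad s_0\in S,\quad c\in\{0,a\}.$$
By duplicating such units, the output can be any combination of them with coefficients in $S$.

If some positive value and some negative value have an irrational ratio, then $S$ is dense in $\mathbb R$. We can then approximate every real ReLU network with one hidden layer, and these networks are dense.

Otherwise all ratios are rational. A semigroup of integers containing both signs is a group, so $S=h\mathbb Z$ for some $h>0$. Since $A\not\subset\mathbb Q$, the number $\beta=1/h$ is irrational. Up to the fixed factor $ah^2$, we obtain all integer combinations of $\sigma(y)$ and $\sigma(y+\beta)$, where $y$ ranges over the affine functions of $\mathbf x$ with integer coefficients.

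Choose integers $j\ge1$ and $k$ such that $\delta=j\beta-k\neq0$ is as small as desired. The function
$$j\sigma(y+\beta)-\sigma(jy+k)$$
is monotone in $y$. It equals 0 for $y\le-\beta-1$ and equals $\delta$ for $y\ge-\beta+1$.

Take $y=N\mathbf v\cdot\mathbf x+v_0$, with $\mathbf v\in\mathbb Z^d\setminus\{0\}$, a large integer $N$ and a suitable integer $v_0$. This gives a monotone step of height $\delta$ in the variable $\mathbf v\cdot\mathbf x$, with its transition inside any prescribed open interval. Signed sums of steps with disjoint transitions approximate any continuous function of $\mathbf v\cdot\mathbf x$ to within $\mathcal O(|\delta|)$. Steps placed to the left of the range supply the initial value. Finally, the functions $e^{\mathbf v\cdot\mathbf x}$ and the constants span a dense subspace, by the Stone–Weierstrass theorem. ∎

### A.2 The proof of Proposition 4

We use Dirichlet's theorem: for reals $\xi_1,\dots,\xi_p$ and an integer $Q\geq1$, some integer $1\le u\le Q^p$ satisfies $\|u\xi_i\|\le1/Q$ for all $i$.

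**Reduction.** It suffices to produce, for each constant $c_1>0$, a value
$$\epsilon^{E}\le z_0\le c_1\epsilon m^{-J}\tag{2}$$
within the stated size and depth, with $E$ independent of $c_1$. Indeed, fix an even constant $r$ with $B^{r/2}\ge\epsilon^{-E}$ and take $c_1=c_0a^{-r}$. Then $j=\lfloor z_*/(a^rz_0)\rfloor$ lies in $[1,B^{r/2})$, and Proposition 2 gives $a^rjz_0\in[z_*/2,z_*]$.

**Available constants.** Fix a positive integer $\nu$ with $c+\nu a>0$ for all $c\in A$, and let
$$Y=\{1,a\}\cup\{c+\nu a:c\in A\}.$$
For $y\in Y$, the constant $ay^s$ can be produced in layer $s+1$ with $\mathcal O(s+1)$ weights. For $y=c+\nu a$, start with $\nu+1$ units of bias $a$. In each later layer, give each of $\nu+1$ units one incoming weight $c$ and $\nu$ incoming weights $a$. For $y=a$ use a chain, and for $y=1$ use a single bias.

Put $E_0=(K+1)J+2$ and $E_1=E_0|Y|+1$. Dirichlet's theorem gives a positive integer $u=\mathcal O(\epsilon^{-E_0|Y|})$ with
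$$\delta:=\max_{y\in Y}\|uay/b\|\le\epsilon^{E_0}.$$
Let $E_2>K+E_1(J+3)+2$ be a constant. One further lower bound on $E_2$, depending only on $A,K,J$, is imposed in Case 2a.

**Case 1: $\delta\ge\epsilon^{E_2+1}$.** By Dirichlet's theorem, choose $1\le m\le\lceil\epsilon^{-K-1}\rceil$ and $k$ with $|ma/b-k|\le\epsilon^{K+1}$. Then $k\ge1$ and $|\kappa-1|\le\epsilon^K$.

Let $y$ attain $\delta$, put $\xi=ay/b$, and let $v$ be the integer nearest to $u\xi$. If $u\xi-v=\delta$, set $(U,V)=(u,v)$. If $u\xi-v=-\delta$, set $(U,V)=(ju+1,jv)$ with $j=\lceil\xi/\delta\rceil-2$. In both cases $U,V$ are polynomial nonnegative integers, and $U\xi-V\in[\delta,2\delta]$.

Multiply the constants $ay$ and $a$ by $U$ and $V$, using Proposition 2 with a common depth $r'$. Combine the results with weights $a$ and $-b$. This gives
$$z_0=a^{r'+1}b(U\xi-V)=\Theta(\delta),$$
which satisfies (2). The depth is constant and the size is $\mathcal O(B)$.

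**Case 2: $\delta<\epsilon^{E_2+1}$.** Let $v_y$ be the integer nearest to $uay/b$. Then $1\le v_1\le\epsilon^{-E_1}$ and $|v_1y-v_y|=\mathcal O(\delta)$ for all $y\in Y$. Since $c=(c+\nu a)-\nu a$, it follows that $\eta(v_1)\le\epsilon^{E_2}$.

Divide $v_1$ and the integers nearest to $v_1c$, for $c\in A$, by their greatest common divisor. We obtain jointly coprime integers $q$ and $p_c$ with
$$2\le q\le\epsilon^{-E_1},\qquad \eta:=\eta(q)=\max_{c\in A}|qc-p_c|\le\epsilon^{E_2}.$$
Here $q\ne1$ because $\eta(1)$ is a positive constant.

For $y\in Y$, let $p_y$ be the integer nearest to $qy$. Thus $p_1=q$ and $p_{c+\nu a}=p_c+\nu p_a$. These integers are positive and jointly coprime, and
$$\frac{\eta}{\nu+1}\le\max_{y\in Y}|qy-p_y|\le(\nu+1)\eta.\tag{3}$$
Set $m=-p_{-b}$ and $k=p_a$. Both are $\Theta(q)$. Moreover $\theta:=\kappa-1=\mathcal O(\eta/q)$, so $|\theta|\le\epsilon^K$.

**Case 2a: $t/\log q\le D$.** We divide by $q$ repeatedly. Let $C_2\ge1$ be a constant to be chosen last, and let $s$ be the least integer with $q^{s-J-1}\ge C_2/\epsilon$. Then
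$$s\le D+\mathcal O(1),\qquad q^s\le\epsilon^{-E_1(J+2)-2}.\tag{4}$$
The numbers $p_y^s$ are jointly coprime. Hence there are integers $0\le g_y<q^s$, with $g_1=0$, such that $\sum_yg_yp_y^s\equiv1\pmod{q^s}$. Equivalently,
$$\sum_{y\in Y}g_y(p_y/q)^s=g_0+q^{-s}$$
for an integer $g_0\ge0$. By (3), there is a constant $C\geq2$, depending only on $A$, such that
$$g_0\le(Cq)^s,\qquad\Big|\sum_{y\in Y}g_yy^s-\kappa g_0-q^{-s}\Big|\le\eta\,(Cq)^s.$$

Since $q\ge2$, we have $C^s\le(q^s)^{\log C}$. By (4), all coefficients are polynomial, with exponents independent of $E_2$ and $C_2$. We can therefore fix $E_2$ so large that $\eta(Cq)^s\le q^{-s}/2$.

Apply Proposition 3 to the one-layer $\kappa$-network with weights $g_y$ on the inputs $ay^s$ and weight $-\kappa g_0$ on the input $a$. It gives $z_0=\Theta(q^{1-s})$, with implied constants independent of $C_2$. Since $q^{1-s}\le\epsilon q^{-J}/C_2$, a large $C_2$ gives the upper bound in (2). The lower bound follows from (4). The depth is $s+\mathcal O(1)$ and the size is $\mathcal O(t+B)$.

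**Case 2b: $t/\log q>D$.** By (1), we have $\eta>0$ and $\log(1/\eta)\le\gamma tD/2$. This case cannot occur for rational $A$, where the nonzero values of $\eta(\cdot)$ are bounded below.

We first extract a positive signal from the rounding error, whatever its sign. Let $y$ attain the maximum in (3), and put
$$Z=\sigma(qy-\kappa p_y)+\sigma(p_y-\kappa qy)+\sigma(1-\kappa)+\sigma\big(1-\kappa\,\sigma(3-2\kappa)\big).$$
The first two terms sum to $|qy-p_y|+\mathcal O(q|\theta|)$. The last two sum to $\sigma(-\theta)+\sigma(\theta+2\theta^2)$, which lies in $[|\theta|,2|\theta|]$. Hence $Z=\mathcal O(\eta)$.

If $q|\theta|$ is at most a sufficiently small constant times $\eta$, the first pair of terms is $\Omega(\eta)$. Otherwise the second pair is $\Omega(\eta/q)$. In either case $Z=\Omega(\eta/q)$.

A $\kappa$-network of depth three computes $aZ$ from $(a,ay)$. Proposition 3 therefore produces $z_1=\Theta(q^3Z)$. This value is $\Omega(\eta)$, and it is at most $\epsilon^2m^{-J}$ by the choice of $E_2$.

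Let $w=\lfloor\epsilon^{-\gamma/2}/t\rfloor$. Copy $z_1$ to $w$ units, pass through fully connected layers of width $w$, and sum, always with weight $a$. In $i+1$ layers this produces $a(wa)^iz_1$. Let $z_0$ be the largest such value not exceeding $c_1\epsilon m^{-J}$. It is within a factor $wa$ of that bound, so (2) holds. Moreover,
$$i\le\frac{\log(1/\eta)+\mathcal O(1)}{\gamma t/2-\mathcal O(\log t)}\le\Big(1+\mathcal O\big(\tfrac{\log t}t\big)\Big)D+\mathcal O(1).$$
Since $D\le t$, the size is $\mathcal O(B+w^2t)=\mathcal O(\epsilon^{-\gamma}/t)$. ∎

### A.3 The proof of Proposition 5

Steps 1–5 use exact subtraction and integer biases. Step 6 removes both. All connections are special, apart from those declared plain in Step 3. A value $y$ is carried between layers as the pair $\sigma(y),\sigma(-y)$, which costs a constant factor because the depth is constant. A product of bits $\beta_1,\dots,\beta_p$ is computed by the unit $\sigma(\sum_i\beta_i-p+1)$. The same formula applies when some bits are complemented.

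**Step 1: an integer approximation.** Extend $f$ to $\mathbb R^d$ with its derivatives up to order $n$ bounded by a constant depending only on $d,n$ (Stein, 1970, Chapter VI). Choose powers of two $N\in[M^{1/n},2M^{1/n})$ and $T\in[M,2M)$, and put $P=NT$. Define the samples
$$v_{\mathbf i}=\lfloor M(f(\mathbf i/N)+2)\rfloor,\qquad \mathbf i\in\mathbb Z^d.$$

For $\mathbf j\in\{0,\dots,P\}^d$, write $\mathbf j=T\mathbf i+\boldsymbol\xi$ with $\boldsymbol\xi\in\{0,\dots,T-1\}^d$. Let $L_{\mathbf e}$ be the tensor-product Lagrange basis for the nodes $\mathbf e\in\{0,\dots,n-1\}^d$, and set
$$I(\mathbf j)=\sum_{\mathbf e}v_{\mathbf i+\mathbf e}L_{\mathbf e}(\boldsymbol\xi/T),\qquad F(\mathbf j)=\lfloor I(\mathbf j)\rfloor.$$
This interpolation reproduces polynomials of degree below $n$. By Taylor's theorem and the Lipschitz property of $f$, every $\mathbf x\in[0,1]^d$ with $|\mathbf x-\mathbf j/P|_\infty\le1/P$ satisfies
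$$|F(\mathbf j)-M(f(\mathbf x)+2)|=\mathcal O(1+MN^{-n}+M/P)\le C.\tag{5}$$
Here $C$ depends only on $d,n$. In particular $0\le F(\mathbf j)\le4M$. We take $C_1=C+2$.

**Step 2: digit extraction.** Let $\Lambda$ be a polynomial positive integer and $s$ a constant. Suppose $y=\Lambda j+\rho$, with an integer $0\le j<B^s$ and a real $\rho\in[0,\Lambda-1]$. For every multiple $c$ of $\Lambda$, the difference
$$\sigma(y-c+1)-\sigma(y-c)$$
is the indicator of $y\ge c$.

Comparing $y$ with the multiples $0,\Lambda B^{s-1},\dots,\Lambda B^s$ thus gives an indicator for each possible leading base-$B$ digit of $j$. The bits of that digit are sums of these indicators. Subtract the digit's contribution from $y$ and repeat. This extracts all bits of $j$ with integer weights, constant depth and size $\mathcal O(Bt)$.

**Step 3: the table.** Suppose the bits of $\mathbf j$ are given, and hence those of $\mathbf i$ and $\boldsymbol\xi$. Let $R$ be the power of two in $[t,2t)$. Call the lowest $\log R$ bits of $i_1$ the *position*, and all other bits of $\mathbf i$ the *address*. There are $S=(2N)^d/R=\mathcal O(H/t)$ addresses.

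The samples needed at one address lie on $n^{d-1}$ segments in the first coordinate direction, each with $R+n-1$ points. Their $n$-th differences along a segment are integers of magnitude $\mathcal O(MN^{-n}+1)=\mathcal O(1)$. For each segment, store the first $n$ samples and these differences in binary, after adding fixed offsets. This gives a *record* of $\mathcal O(t)$ bits. Unused addresses get the zero record. Each needed sample is an affine function of the record bits, with polynomial integer coefficients that depend on neither $f$ nor the address.

Split the address bits into two halves, and compute an indicator for each of the $\mathcal O(\sqrt S)$ values of each half. For every possible value of the second half, we compute the record selected by the actual first half. There are two ways to do this.

- *Function-independent.* Use one unit for each record bit. Connect each first-half indicator to it, with plain weight $1$ if the corresponding bit is one and plain weight $-b/a$ if it is zero. This takes $\mathcal O(St)=\mathcal O(H)$ plain connections in total.
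- *Function-dependent.* Cut the record into $\mathcal O(1)$ words of $\log B$ bits. For each word and each of its $B$ possible values, one unit sums the first-half indicators that select this value, using plain weights $1$. This takes $\mathcal O(S)$ plain connections in total. Each record bit is then a sum of at most $B$ of these units.

Multiply each resulting bit by its second-half indicator, and sum over the second half. This gives the record at the actual address. The step uses $\mathcal O(\sqrt S\,Bt)=\mathcal O(H^{2/3})$ units and special connections.

**Step 4: interpolation.** Put $\Lambda=((n-1)!\,T^{n-1})^d$. Then $\Lambda L_{\mathbf e}(\boldsymbol\xi/T)$ is an integer polynomial of bounded degree in the bits of $\boldsymbol\xi$. The indicator of each of the $R$ positions is a product of bits and complemented bits. Therefore $\Lambda I(\mathbf j)$ is a combination of $t^{\mathcal O(1)}$ such products, with polynomial integer coefficients independent of $f$. Compute this integer and apply Step 2 to obtain the bits of $F(\mathbf j)$.

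**Step 5: real inputs.** Let $Q=4(d+1)$. For each shift $\mu=0,\dots,d$ and each coordinate $k$, put
$$y_{\mu k}=QPx_k+4\mu,\qquad j^\mu_k=\lfloor y_{\mu k}/Q\rfloor,\qquad \phi_\mu=\sum_{k=1}^d\sigma\big(2-\operatorname{dist}(y_{\mu k},Q\mathbb Z)\big).$$
Every $\mathbf j^\mu$ lies in $\{0,\dots,P\}^d$ and satisfies (5).

The distances can be computed in constant depth and size $\mathcal O(B)$. Indeed, $\operatorname{dist}(y,QB^i\mathbb Z)$ is a piecewise linear function of $\operatorname{dist}(y,QB^{i+1}\mathbb Z)$, with $B$ pieces, slopes $\pm1$ and integer breakpoints. For a large constant $i$, the distance is $y$ itself.

For each coordinate, at most one shift has distance less than 2. Hence at every $\mathbf x$, some shift has $\phi_\mu=0$. Also, if $\phi_\mu\le1$, then all $y_{\mu k}$ meet the hypothesis of Step 2 with $\Lambda=Q$.

Run Steps 2–4 for each shift. Let $\beta_{\mu i}$ be the output intended to be bit $i$ of $F(\mathbf j^\mu)$, and put $u_{\mu i}=\sigma(1-\beta_{\mu i})+\phi_\mu$. Then for every $\mathbf x\in[0,1]^d$:

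(a) if bit $i$ of $F(\mathbf j^\mu)$ is one and $\phi_\mu=0$, then $u_{\mu i}=0$;

(b) if that bit is zero, then $u_{\mu i}\ge1$.

For (b), note that either the computation is exact or $\phi_\mu>1$.

**Step 6: inexact subtraction and the output.** Append the units $\sigma(4u_{\mu i}-1)$. Replace all biases by connections from the carried input 1, and multiply every negative special weight by $\kappa$. The depth is constant, and the size and weights are polynomial. Every pre-activation therefore changes by at most $|\kappa-1|$ times a polynomial. Choose $K\ge2$ so that this change is less than 1.

The appended units now have values $u'_{\mu i}\geq0$ that equal 0 in case (a) and are at least 2 in case (b). Carry $z$ with weight 1, and form
$$X_\mu=\sum_i2^i\,\sigma(z-\kappa u'_{\mu i}).$$
Since $z\le1$ and $\kappa\ge\frac12$, we have $0\le X_\mu\le zF(\mathbf j^\mu)$, with equality on the right when $\phi_\mu=0$. By (5),
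$$\Big|\max_\mu X_\mu-zM(f(\mathbf x)+2)\Big|\le Cz.$$

Approximate the maximum by $d$ uses of $X+\sigma(X'-\kappa X)$, which differs from $\max(X,X')$ by at most $|\kappa-1|X$. Then subtract $\kappa\lfloor2M\rfloor z$. These operations add an error of at most $z+\mathcal O(|\kappa-1|Mz)\le2z$. Padding to a fixed depth $\ell$ completes the construction. ∎

### A.4 The proof of Theorem 4

**Lower bounds.** Covering $[-1,1]$ requires at least $2^t$ slopes. The counting argument of Theorem 2(iii) thus gives $s_A(t)=\Omega(t/\log t)$ for every codebook.

Suppose all ratios are algebraic. Choose a positive integer $\Delta$ such that $\Delta c/a$ is an algebraic integer for every $c\in A$. Consider a nonzero slope $w'$ of a network of depth $L$ and size at most $s$. Then $L\le s$, and $w'$ is a sum, over at most $2^s$ paths, of products of $L$ weights.

Hence $(\Delta/a)^Lw'$ is an algebraic integer in a fixed number field, with all conjugates bounded by $2^{\mathcal O(s)}$. A nonzero difference of two such numbers has norm at least 1 in absolute value. Distinct slopes at the same depth are therefore at least $2^{-\mathcal O(s)}$ apart. Summing over $L\le s$, only $2^{\mathcal O(s)}$ slopes lie in $[-2,2]$. This proves (i).

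**Upper bounds.** By symmetry, we may assume $a,a\alpha\in A$ with $\alpha\in(0,1)$ transcendental. In (iii) we may also assume that $\alpha$ has finite type, since negation and inversion preserve this property.

We first work with layered *linear* networks with weights $\pm1,\pm\alpha$. Let $S(t)$ be the analogue of $s_A(t)$ for these networks. The constants in Steps 1–3 depend only on $\alpha$.

**Step 1: two components.** Let $N$ be a power of two and $\zeta\in\{2,\alpha\}$. The map $x\mapsto(\zeta^jx)_{j<N}$ can be computed with size $\mathcal O(N\log N)$ and depth $\mathcal O(N)$. At stage $i=1,\dots,\log N$, duplicate each of the $2^{i-1}$ current values. Carry one copy and multiply the other by $\zeta^{N/2^i}$, using $\mathcal O(N/2^i)$ layers. Each stage costs $\mathcal O(N)$. Reversing all connections gives the map $(x_j)\mapsto\sum_j\zeta^jx_j$ at the same cost.

Next, a $p\times J$ matrix of bounded integers, with $p\geq2$ and $J=\Omega(\log p)$, can be applied in constant depth and size $\mathcal O(pJ/\log p)$ (Lupanov, 1956). To see this, write it as a signed sum of boundedly many zero-one matrices. Group the inputs into blocks of $\lceil\frac12\log p\rceil$, and compute all subset sums in each block, at total cost $\mathcal O(J\sqrt p)$. Each row then needs one connection per block.

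**Step 2: a small radix.** Let $N\ge4$ be a power of two. The $2^{N^2}$ polynomials of degree below $N$ with coefficients in $\{0,\dots,2^N-1\}$ take distinct values at $\alpha$, all in $[0,N2^N]$. Two of these values have a difference
$$\rho=\sum_{i,j<N}e_{ij}2^i\alpha^j\in(0,2^{-N^2/2}],\qquad e_{ij}\in\{-1,0,1\}.$$
Put $u=\log(1/\rho)\ge N^2/2$. To multiply by $\rho$, form the powers of $\alpha$, apply the matrix $(e_{ij})$, and combine with powers of 2. By Step 1, this has size $\mathcal O(N^2/\log N)=\mathcal O(u/\log u)$ and depth $\mathcal O(\sqrt u)$.

**Step 3: expansion of the weight.** Choose a power of two $J=\Theta(u)$ with $\alpha^{J-1}\le\rho$. Greedy expansion writes any $y\in[0,1]$ as $Q+\rho y'$, where $y'\in[0,1]$ and $Q=\sum_{j<J}d_j\alpha^j$ with integers $0\le d_j\le1/\alpha$. Iterating gives numbers $Q_i$ of this form with
$$\Big||w|-\sum_{i<\lceil t/u\rceil}\rho^iQ_i\Big|\le2^{-t}.$$

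Evaluate this sum times $x$ by Horner's rule, in batches of $p=\lceil u^{1/4}\rceil$ terms. We carry $x$ and the accumulator throughout. Each batch has three parts:

- forming $(\alpha^jx)_{j<J}$, at cost $\mathcal O(u\log u)$;
- forming the $p$ values $Q_ix$, at cost $\mathcal O(pu/\log u)$;
- performing $p$ Horner steps, each costing $\mathcal O(u/\log u)$, plus $\mathcal O(p\sqrt u)$ to carry the waiting values.

A batch thus costs $\mathcal O(pu/\log u)$, and there are at most $t/(pu)+2$ batches. The sign of $w$ costs one more weight. Therefore
$$S(t)=\mathcal O\!\left(\frac{t+u^{5/4}}{\log u}\right).\tag{6}$$
Fixing $N$ gives $\limsup_{t\to\infty} S(t)/t=\mathcal O(1/\log N)$. Since $N$ is arbitrary, $S(t)=o(t)$.

If $\alpha$ has finite type, then $N^2/2\le u\le N^\tau$ for large $N$. Taking $N=\Theta(t^{1/(2\tau)})$ in (6) gives $S(t)=\mathcal O(t/\log t)$.

**Step 4: conversion to an $A$-network.** Represent each value as the difference of two nonnegative units, starting from $\sigma(ax)$ and $\sigma(-ax)$. A weight $\pm1$ or $\pm\alpha$ becomes two connections of weight $a$ or $a\alpha$, crossed when the sign is negative. A final layer takes the difference with weights $\pm a$.

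Now replace each hidden unit by $\nu=\lceil2/a\rceil$ copies, with all their connections. The size grows by a constant factor. At total depth $L$, the resulting $A$-network computes the original linear map multiplied by $\Gamma=a(\nu a)^{L-1}$.

Fix $L=S(2t)+2$, which tends to infinity and is $o(t)$. Then $1\le\Gamma\le2^t$ for large $t$. Approximate $w/\Gamma$ to within $2^{-2t}$ by a linear network, pad it to depth $L-2$, and convert it. The resulting slope is within $2^{-t}$ of $w$, and the size is $\mathcal O(S(2t))$. This proves (ii) and (iii). ∎
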